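# Sharp Sample-Complexity Thresholds for Stabilizing Linear Systems Under Multiplicative Noise from Trajectory Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main purpose of identifying a linear system with multiplicative noise is to design a mean-square stabilizing gain. We determine when a number of observed transitions polynomial in the dimension suffices for this. The state is observed exactly and inputs are unconstrained. The system has bounded norm, and some unknown gain of bounded norm achieves a given mean-square contraction rate $\rho<1$. For Gaussian noise, and experiments that may use feedback but whose initial states are drawn in advance, the answer changes at $\rho=e^{-\gamma}/2\approx0.2807$, where $\gamma$ is Euler's constant. Below this value, one trajectory of polynomial length suffices, with no controllability, open-loop stability, or excitation assumption. Above it, every method needs exponentially many transitions in the worst case. The threshold is $0$ for open-loop experiments and $1$ if visited states can be restored. In contrast, an almost surely stabilizing gain can be learned from one trajectory of polynomial length for every fixed $\rho<1$ and all noise of bounded kurtosis. The upper bounds concern samples, not computation.

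## I. Introduction

When noise multiplies the state and the input, its covariance helps decide which controllers are stabilizing. Xing, Gravell, He, Johansson, and Summers [1] showed that the nominal matrices and the control-relevant part of this covariance can be estimated consistently from many trajectories. They asked about non-asymptotic behavior, input design, and single-trajectory data. We take up these questions for the task of finding a stabilizing gain.

The first question is how much data this task needs. Finite-sample bounds for identification appear in [2]–[4], and [4] turns them into a robust controller. A continuous-time two-stage estimator is studied in [5]. Such guarantees involve system-dependent quantities, such as excitation levels or the size of a Lyapunov matrix, which can be exponential in the dimension even when all coefficients are bounded. Among direct methods, policy gradient [6] starts from a stabilizing gain, the Q-learning method of [7] observes the random matrices themselves, and [8] treats the almost sure growth rate of scalar systems.

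Under additive noise, learning to stabilize can require exponentially many samples [9], [10]. Those lower bounds rely on a limit on input energy, since large inputs overwhelm additive noise [11]. Multiplicative noise scales with the experiment, so that remedy is unavailable. To our knowledge, the boundary of polynomial learnability for this model has not been located.

The second question is which experiments are needed. The method of [1] draws initial states and inputs in advance. One could also choose inputs by feedback or, in a simulator, return to a state seen earlier. These three options turn out to have sharply different power.

Suppose that the system has bounded norm and that some gain of bounded norm achieves mean-square rate $\rho$. The contributions are as follows.

- We give a single-trajectory algorithm that, for noise of bounded kurtosis, learns a gain whose *almost sure* rate is at most $\rho$, up to a factor arbitrarily close to one (Theorem 1). Its sample size is polynomial in the dimension and in the logarithm of the norm bound. No Gramian or condition number enters. For Gaussian noise, the *mean-square* rate of this gain exceeds its almost sure rate by a factor of at most $2e^\gamma\approx3.562$.
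- We prove that the factor $2e^\gamma$ is optimal: improving it takes exponentially many transitions, even with arbitrary feedback and resets to initial states drawn in advance (Theorem 2). We also find the exact factor for a scale of non-Gaussian noise classes.
- We show that open-loop experiments need exponentially many transitions even when a deadbeat gain exists (Theorem 3), whereas restoring visited states removes the factor altogether (Theorem 4).

Several ingredients are borrowed. We use optimism and a determinant potential as in [12], updates only at uncertain points as in [13], and regression weighted by variance bounds as in [14]. Resampling visited states is in the spirit of [15], and its value in reinforcement learning is studied in [16]. The constant $2e^\gamma$ is the stationarity boundary of the Gaussian ARCH(1) model [17], and the centered case of the Gaussian inequality in Lemma 1 appears in [18].

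Section II states the problem. Section III presents the algorithm and the results, Section IV describes the hard examples, and Section V concludes. The theorems are proved in the appendices.

***Notation.*** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_V^2=v^\top Vv$. The semidefinite order is $\preceq$, and TV is total variation distance. The notation $\tilde O$ hides powers of logarithms of the problem parameters.

## II. Problem Formulation

The system is
$$x_{t+1}=(A+\bar A_t)x_t+(B+\bar B_t)u_t=M_tz_t, \tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t=(x_t,u_t)\in\mathbb R^d$, and $d=n+m$. We write $M_t=[A_t\ B_t]$ with $A_t=A+\bar A_t$ and $B_t=B+\bar B_t$. The matrices $M_t$ are unobserved i.i.d. copies of a matrix $M$ of unknown law. The noise is *Gaussian* if the entries of $M$ are jointly Gaussian, possibly degenerate. As in [1], states are observed exactly and inputs may have any magnitude.

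For a gain $K\in\mathbb R^{m\times n}$, set $F_t^K=A_t+B_tK$ and $\Pi^K_{t,s}=F^K_{t-1}\cdots F^K_s$, with $\Pi^K_{s,s}=I$. Its mean-square and almost sure rates are
$$\rho_{\rm ms}(K)=\inf_{t\ge1}\big(\mathbb E\|\Pi^K_{t,0}\|^2\big)^{1/t},\qquad \rho_{\rm as}(K)=\inf_{t\ge1}\exp\Big(\tfrac1t\mathbb E\log\|\Pi^K_{t,0}\|^2\Big).$$
Both infima are limits. The first is the spectral radius of the operator $\mathcal L_K(P)=\mathbb E\{(F_0^K)^\top PF_0^K\}$ on symmetric matrices. The second is the almost sure limit of $\|\Pi_{t,0}^K\|^{2/t}$ [19]. The gain is stabilizing in either sense if the corresponding rate is below one.

**Assumption 1.** For known $R\ge2$, $\kappa\ge1$, and $\rho\in(0,1]$:

(i) $\mathbb E\{M^\top M\}\preceq R^2I$.

(ii) $\mathbb E(f^\top Mz)^4\le\kappa\,[\mathbb E(f^\top Mz)^2]^2$ for all $f\in\mathbb R^n$ and $z\in\mathbb R^d$.

(iii) Some unknown gain $K_*$ satisfies $\|K_*\|\le R$ and $\rho_{\rm ms}(K_*)\le\rho$.

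The next condition limits how far a typical square can fall below its mean. It is vacuous for $\beta=\infty$.

**Assumption 2.** For all $f$ and $z$, $\ \mathbb E\log(f^\top Mz)^2\ge\log\mathbb E(f^\top Mz)^2-\beta$.

A possibly randomized learner observes at most $N$ transitions of (1), grouped into trajectories called *rollouts*, and returns a gain $\hat K$. Every transition uses a fresh copy of $M$. We consider three designs.

- **Open loop.** Initial states, rollout lengths, and inputs are drawn in advance from any joint distribution. This includes the Gaussian–Wishart design of [1].
- **Feedback.** A list of $N$ initial states is drawn in advance from any joint distribution. Inputs, reset times, and the list entry used at each reset may depend on all past data.
- **Replay.** In addition, a rollout may start from any previously observed state.

**Problem.** For each design, determine the values of $\rho$ for which a stabilizing gain can be learned with $N$ polynomial in $n$ and $m$, uniformly over the systems satisfying the assumptions.

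## III. Optimistic Least-Squares Algorithm and Its Limits

### A. Algorithm Design

Fix an accuracy $\varepsilon\in(0,\frac12]$ and a failure probability $\delta\in(0,\frac12]$. Put
$$\lambda=\log\frac{6dR^4}{\rho\varepsilon},\qquad \Gamma=e^{n^2\lambda},\qquad \eta=\frac{\rho}{2n\Gamma R^2},\qquad r=e^{\varepsilon}\rho,\qquad \bar r=e^{4\varepsilon}\rho .$$
Lemma 2 will show that $K_*$ has a Lyapunov matrix of condition number at most $\Gamma$. Estimating the parameters to absolute accuracy $1/\Gamma$ would be too expensive. We instead predict a Lyapunov function with small *relative* error, and only at states that the experiment reaches.

For $P\succ0$ and $z\in\mathbb R^d$, define the feature and the response
$$\phi(P,z)=\operatorname{vec}(P)\otimes\operatorname{vec}(zz^\top)\in\mathbb R^D,\qquad Y=x_+^\top Px_++\eta\operatorname{tr}(P)\|z\|^2,$$
where $D=n^2d^2$ and $x_+=Mz$. Let $\psi\in\mathbb R^D$ have entries $\mathbb E\{M_{ik}M_{jl}\}+\eta\mathbf 1\{i=j,\,k=l\}$. With $b=2dR^2$, we have
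$$\mathbb EY=\psi^\top\phi\ge\eta\|\phi\|,\qquad \mathbb EY^2\le\kappa(\psi^\top\phi)^2,\qquad\|\psi\|\le b. \tag{2}$$
The first inequality uses $\|P\|_F\le\operatorname{tr}P$. The second follows by writing $P=\sum_if_if_i^\top$ and applying Minkowski's inequality. The third uses $\mathbb E\|M\|_F^2\le dR^2$. The covariance directions found to be unidentifiable in [1] are orthogonal to all features and play no role.

The estimator uses the constants
$$\ell=6+3\log\frac2\delta,\qquad \Xi=\frac{33\kappa\ell^2b^2}{\varepsilon^2\eta^2},\qquad\Lambda=8D\log(8D\Xi),$$
$$c=2\ell\sqrt{\kappa\Lambda},\qquad a=\frac{\varepsilon}{2c},\qquad\tau=\frac{c}{a\ell},\qquad J=\Big\lceil\frac{\Lambda}{a^2}\Big\rceil .$$
It stores a matrix $V$ and a vector $h$, initially $b^{-2}I$ and $0$. Its estimate is $\hat\psi=V^{-1}h$, and its confidence width at $\phi$ is $w(\phi)=c\|\phi\|_{V^{-1}}$.

Call $\phi$ *resolved* if $w(\phi)\le\varepsilon\hat\psi^\top\phi$. Only an unresolved feature triggers an update:
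$$s=\frac{2w(\phi)}{\varepsilon},\qquad V\leftarrow V+\frac{\phi\phi^\top}{s^2},\qquad h\leftarrow h+\frac{\phi}{s}\min\Big\{\frac Ys,\tau\Big\}. \tag{3}$$

Call a pair $(K,P)$ *plausible* if $\|K\|\le R$, $I\preceq P\preceq\Gamma I$, and
$$\hat\psi^\top\phi-w(\phi)\le r\,x^\top Px\quad\text{for all }x\in\mathbb R^n,\text{ where }\phi=\phi(P,(x,Kx)). \tag{4}$$
These conditions are semialgebraic, so a plausible pair can be selected measurably whenever one exists.

The algorithm tests plausible pairs until one of them produces no unresolved feature. Set
$$H=\Big\lceil\frac{12n^2\lambda}{\varepsilon}\Big\rceil,\qquad q_0=\frac{\varepsilon}{2H\lambda},\qquad n_e=\Big\lceil\frac4{q_0}\log\frac{2J}\delta\Big\rceil .$$

> **Algorithm 1: Optimistic relative-error least squares**
>
> Perform at most $J$ trials, never resetting the state. In each trial:
>
> 1. Select a plausible pair $(K,P)$. If there is none, return $0$.
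> 2. Run $n_e$ episodes of $H$ steps each. At the first step of an episode, apply $u=(1+\|x\|)\zeta$, with a fresh $\zeta$ uniform on $\{\pm1\}^m$. At the other steps, apply $u=Kx$.
> 3. If $\phi(P,(x,Kx))$ is unresolved at one of those other steps, observe that transition, apply (3), and start the next trial.
> 4. If all episodes finish without an update, return $K$.
>
> If the trials run out, return $0$.

### B. Sample Complexity Analysis

We first relate the two rates. Let $\beta_G=\gamma+\log2$.

**Lemma 1.** Under Assumptions 1(i) and 2 with $\beta<\infty$, every gain satisfies $\rho_{\rm ms}(K)\le e^\beta\rho_{\rm as}(K)$. Gaussian noise satisfies Assumption 1(ii) with $\kappa=3$ and Assumption 2 with $\beta=\beta_G$.

*Proof.* Let $P=\sum_if_if_i^\top$ and $W=z^\top M^\top PMz$, with $\mathbb EW>0$. Then $W/\mathbb EW$ is a convex combination of the variables $(f_i^\top Mz)^2/\mathbb E(f_i^\top Mz)^2$, omitting those that vanish almost surely. Concavity gives $\mathbb E\log W\ge\log\mathbb EW-\beta$.

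A linear map preserving a proper cone has an eigenvector in that cone for its spectral radius [20]. Hence $\mathcal L_K(P)=\rho_{\rm ms}(K)P$ for some nonzero $P\succeq0$. We may assume $\rho_{\rm ms}(K)>0$. Start the closed loop with $x_0^\top Px_0=1$. Conditioning step by step gives
$$\mathbb E\log x_t^\top Px_t\ge t\,(\log\rho_{\rm ms}(K)-\beta).$$
Since $x_t^\top Px_t\le\|P\|\|x_0\|^2\|\Pi^K_{t,0}\|^2$, the first claim follows.

For Gaussian noise it suffices to consider $\sqrt\mu+\xi$, with $\xi$ standard normal and $\mu\ge0$. Its fourth moment is $\mu^2+6\mu+3\le3(1+\mu)^2$. Its square is chi-square with $1+2S$ degrees of freedom, where $S$ is Poisson with mean $\mu/2$. Thus, with $\Psi$ the digamma function,
$$g(\mu):=\mathbb E\log(\sqrt\mu+\xi)^2=\log2+\mathbb E\Psi(\tfrac12+S).$$
We have $g(0)=-\beta_G$. The identity $\Psi(x+1)-\Psi(x)=1/x$ and Jensen's inequality give $g'(\mu)=\mathbb E(1+2S)^{-1}\ge(1+\mu)^{-1}$. Hence $g(\mu)\ge\log(1+\mu)-\beta_G$. ∎

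**Theorem 1 (One trajectory).** Suppose that Assumption 1 holds. From any initial state, Algorithm 1 uses one rollout with at most
$$Jn_eH=\tilde O\big(\kappa\,n^{12}d^4\varepsilon^{-5}\big)$$
transitions, a number polynomial in $d$, $\kappa$, $1/\varepsilon$, and $\log(R/(\rho\delta))$. With probability at least $1-\delta$, its output satisfies
$$\rho_{\rm as}(\hat K)\le e^{6\varepsilon}\rho .$$
If Assumption 2 also holds, then on the same event $\rho_{\rm ms}(\hat K)\le e^{\beta+6\varepsilon}\rho$.

*Proof.* See Appendix A.

**Remark 1.** The theorem covers systems that are uncontrollable, arbitrarily close to uncontrollable, or not identifiable from the trajectory. The degree of the polynomial has not been optimized. We do not know how to solve (4) in polynomial time, and the state may become large during the experiment.

The factor $e^\beta$ cannot be avoided by any feedback learner.

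**Theorem 2 (Matching lower bound).** Let $\beta\in[\beta_G,\infty]$ and $e^{-\beta}<\rho<1$. There is $c_0=c_0(\beta,\rho)>0$ such that the following holds for all sufficiently large $n$. Suppose that a feedback learner returns a mean-square stabilizing gain with probability at least $3/4$ on every single-input system satisfying Assumptions 1 and 2 with $R=8$ and $\kappa=6$. Then $N\ge e^{c_0n}$. For $\beta=\beta_G$, this holds even if the learner only has to succeed for Gaussian noise.

*Proof.* See Appendix B.

**Theorem 3 (Open loop).** Let $n\ge6$. Consider the single-input Gaussian systems with $\mathbb E\{M^\top M\}\preceq64I$ for which some gain of norm at most $8$ has $\rho_{\rm ms}=0$. An open-loop learner that returns an almost surely stabilizing gain with probability at least $3/4$ on each of them needs $N\ge2^{n/2}/40$. The same bound holds for mean-square stabilization.

*Proof.* See Appendix C.

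**Theorem 4 (Replay).** Under Assumption 1, there is a replay learner that returns a gain with $\rho_{\rm ms}(\hat K)\le e^{6\varepsilon}\rho$ with probability at least $1-\delta$. Its number of transitions is polynomial in $d$, $\kappa$, $1/\varepsilon$, and $\log(R/(\rho\delta))$.

*Proof.* See Appendix D.

Taking $\varepsilon$ small in Theorems 1 and 4 and combining the four theorems gives the following.

**Corollary 1.** Fix $R\ge8$ and $\rho\in(0,1)$, and let Assumption 1 hold. The worst-case number of transitions needed to learn a mean-square stabilizing gain with probability $3/4$ is polynomial in $n,m$ when $\rho$ is below the threshold in the table. It is at least exponential in $n$, already for $m=1$, when $\rho$ is above the threshold.

| Noise class | Open loop | Feedback | Replay |
|---|---|---|---|
| Gaussian | $0$ | $e^{-\gamma}/2$ | $1$ |
| $\kappa=6$ and Assumption 2 with $\beta\ge\beta_G$ | $0$ | $e^{-\beta}$ | $1$ |
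| $\kappa=6$ only | $0$ | $0$ | $1$ |

**Remark 2.** The feedback threshold is attained with one rollout, while its lower bound allows many. Resets to states drawn in advance therefore do not move the threshold. Resets to states chosen from the data do. We make no claim at $\rho=e^{-\beta}$.

## IV. Hard Examples

Both examples have a noiseless input matrix and independent scalar noise sources. Below, $\xi$ is standard normal, all noise variables are drawn afresh at each step, and a superscript $+$ denotes the next state.

### A. A masked loop

The state is $(y_0,y_1,\dots,y_k,v_1,\dots,v_k)$. With the convention $v_0=y_0$, the dynamics are
$$y_0^+=u-\theta y_k+\sqrt\rho\,\xi v_k,\qquad y_i^+=p_iy_{i-1},\qquad v_i^+=\sqrt\rho\,v_{i-1}\qquad(1\le i\le k). \tag{5}$$
The multipliers $p_i$ are centered and i.i.d., with $\mathbb Ep_i^2>1$ but $\mathbb E\log p_i^2<\log\rho$. Gaussian multipliers with these properties exist exactly when $\rho>e^{-\gamma}/2$.

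The $y$-chain amplifies in mean square, so a stabilizing gain must cancel $\theta$ to exponential accuracy. On typical paths, however, $y_k$ is dominated by $v_k$, whose noise hides $\theta$. Inputs cannot change the ratio of these two signals, because both chains are fed by the same node.

### B. Noise that must be cancelled

The state is $(v,y_0,\dots,y_k)$, and
$$v^+=u,\qquad y_0^+=\xi\,(v-\theta y_k),\qquad y_i^+=4y_{i-1}\qquad(1\le i\le k). \tag{6}$$
The input $u=4\theta y_{k-1}$ switches the noise off and brings the state to zero in finitely many steps. Precise information about $\theta$ arrives only when $v/y_k$ is very close to $\theta$. Feedback can steer this ratio, but an open-loop experiment rarely hits it.

## V. Conclusions

Under known norm and kurtosis bounds, a mean-square stabilizable system with a fixed margin can be stabilized almost surely after polynomially many observed transitions. Mean-square stabilization can also depend on rare paths, and its sample complexity is decided by the type of experiment. For Gaussian noise, the thresholds for open-loop, feedback, and replay experiments are $0$, $e^{-\gamma}/2$, and $1$. Open problems include attaining the feedback threshold in polynomial time, the optimal degree of the polynomial, and the critical value itself.

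## Appendix A: The Proof of Theorem 1

**Lemma 2.** There is a matrix $P_*$ with $I\preceq P_*\preceq\Gamma I$ and $\mathcal L_{K_*}(P_*)=r(P_*-I)$. Moreover, $\mathbb E\|\Pi_{t,0}^{K_*}\|^2\le n\Gamma r^t$ for all $t\ge0$.

*Proof.* Write $\mathcal L=\mathcal L_{K_*}$ and $\mathcal T=\mathrm{Id}-\mathcal L/r$. Put
$$P_*=\mathcal T^{-1}(I)=\sum_{t\ge0}r^{-t}\mathcal L^t(I)\succeq I.$$
Equip the symmetric matrices, of dimension $n_s\le n^2$, with the Frobenius norm. Since $\mathcal L$ preserves order and $\mathcal L(I)\preceq2R^4I$, we have $\|\mathcal T\|\le3\sqrt nR^4/\rho$. Every eigenvalue of $\mathcal T$ has modulus at least $1-e^{-\varepsilon}\ge\varepsilon/2$. Therefore
$$\|P_*\|\le\sqrt n\,\frac{\|\mathcal T\|^{n_s-1}}{|\det\mathcal T|}\le\Big(\frac{6\sqrt nR^4}{\rho\varepsilon}\Big)^{n_s}\le\Gamma .$$
Finally, $\mathbb E\|\Pi_{t,0}^{K_*}\|_F^2=\operatorname{tr}\mathcal L^t(I)\le r^t\operatorname{tr}P_*$. ∎

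**Lemma 3.** Let unresolved features be chosen in any adaptive manner, with each response generated by a fresh transition. With probability at least $1-\delta/2$, fewer than $J$ updates (3) occur, and at all times
$$|(\hat\psi-\psi)^\top\phi|\le w(\phi)\quad\text{for all }\phi. \tag{7}$$

*Proof.* After $j$ updates, let $S_j=h_j-V_j\psi$ and $Q_j=\|S_j\|^2_{V_j^{-1}}$. Then $Q_0\le1$, and $Q_j\le c^2$ implies (7) by the Cauchy–Schwarz inequality.

Suppose $Q_j\le c^2$, and condition on everything up to the choice of the next unresolved feature $\phi$. We have $\psi^\top\phi\le w(\phi)/\varepsilon+w(\phi)\le s$. By (2), the vector $g=\phi/s$ satisfies
$$0\le\psi^\top g\le1,\qquad\|g\|\le1/\eta,\qquad\|g\|_{V_j^{-1}}=a. \tag{8}$$
Let $U=\min\{Y/s,\tau\}-\psi^\top g$. Since $\tau\ge1$ and $\mathbb E(Y/s)^2\le\kappa$,
$$|U|\le\tau,\qquad\mathbb EU^2\le\kappa,\qquad|\mathbb EU|\le\kappa/\tau .$$
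As $S_{j+1}=S_j+Ug$ and $V_{j+1}\succeq V_j$, we get
$$Q_{j+1}-Q_j\le W:=2U\,g^\top V_j^{-1}S_j+a^2U^2 .$$

Put $\nu=\ell/(3c^2)\le1$. Using $|g^\top V_j^{-1}S_j|\le ac$ and $a\tau=c/\ell\le c$, we obtain
$$|\nu W|\le3\nu ac|U|=|U|/\tau\le1,\qquad \mathbb E\,\nu W\le\nu\Big(\frac{2ac\kappa}\tau+a^2\kappa\Big)\le\frac{\kappa}{\tau^2}.$$
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now gives $\mathbb Ee^{\nu W}\le e^{2\kappa/\tau^2}$.

Freeze $Q_j$ once it exceeds $c^2$, or when no further update occurs. Since $a^2J\le2\Lambda$, we have $2\kappa J/\tau^2\le1$, so $\mathbb Ee^{\nu Q_J}\le e^2$. Markov's inequality yields
$$\mathbb P\Big\{\max_{j\le J}Q_j>c^2\Big\}\le e^{2-\ell/3}=\delta/2 .$$

Outside this event, suppose that $J$ updates occur. By (8) and the matrix determinant lemma,
$$e^{\Lambda/2}\le(1+a^2)^J=\frac{\det V_J}{\det V_0}\le\Big(1+\frac{Jb^2}{\eta^2}\Big)^D\le(\Xi\Lambda^2)^D\le(8D\Xi)^{3D}.$$
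Here we used $J\le32\kappa\Lambda^2\ell^2/\varepsilon^2$ and $\log x\le\sqrt x$. But $e^{\Lambda/2}=(8D\Xi)^{4D}$, a contradiction. ∎

Property (7) has two consequences. First, $(K_*,P_*)$ is plausible, because
$$\psi^\top\phi(P_*,(x,K_*x))\le r\,x^\top P_*x-r\|x\|^2+2\eta n\Gamma R^2\|x\|^2\le r\,x^\top P_*x .$$
Every unsuccessful trial makes exactly one update. So on the event of Lemma 3, the algorithm returns in step 4.

Second, if $(K,P)$ is plausible and $\phi=\phi(P,(x,Kx))$ is resolved, then
$$x^\top\mathcal L_K(P)x\le\psi^\top\phi\le\frac{1+\varepsilon}{1-\varepsilon}\big(\hat\psi^\top\phi-w(\phi)\big)\le\bar r\,x^\top Px. \tag{9}$$

*Proof of Theorem 1.* Put $G=8m^2\Gamma R^2/q_0$. For a fixed gain $K$, define
$$q(K)=\mathbb P\big\{\|\Pi^K_{t+1,1}B_0\|^2\ge G\bar r^{\,t}\text{ for some }0\le t<H\big\}.$$

*Step 1: the returned gain has $q(K)\le q_0$.* Consider a trial that starts with (7) valid and selects a gain with $q(K)>q_0$. Condition on the history before one of its episodes. Call the current state $x_0$, and put $\omega=1+\|x_0\|$. For the analysis, continue the episode for all $H$ steps, with the estimator fixed, even if the algorithm interrupts it. Then
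$$x_{t+1}=\Pi^K_{t+1,1}(A_0x_0+\omega B_0\zeta).$$
Let $\mathcal A$ be the event that $\|x_{t+1}\|^2\ge G\omega^2\bar r^{\,t}/m$ for some $0\le t<H$.

Fix noise matrices for which the event defining $q(K)$ occurs at a time $t$. Some column $j$ of $\Pi^K_{t+1,1}B_0$ has squared norm at least $G\bar r^{\,t}/m$. Whatever the other signs are, at least one of the two values of $\zeta_j$ makes $\mathcal A$ occur. Hence $\mathbb P(\mathcal A)\ge q_0/2$.

On the other hand, (9) shows that
$$\bar r^{\,-t}\,x_{t+1}^\top Px_{t+1}\,\mathbf 1\{\text{the features at }x_1,\dots,x_t\text{ are resolved}\},\qquad 0\le t<H,$$
is a nonnegative supermartingale. Its initial mean is at most $2m\Gamma R^2\omega^2$. By the maximal inequality, the probability that $\mathcal A$ occurs with all features resolved is at most $2m^2\Gamma R^2/G=q_0/4$.

Each episode therefore ends the trial with conditional probability at least $q_0/4$. The trial is passed with probability at most $(1-q_0/4)^{n_e}\le\delta/(2J)$. A union bound over trials and Lemma 3 show that, with probability at least $1-\delta$, the output satisfies $\|K\|\le R$ and $q(K)\le q_0$.

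*Step 2: every such gain has $\rho_{\rm as}(K)\le e^{6\varepsilon}\rho$.* Step 1 controls only the response to inputs. All other directions are controlled by comparison with $K_*$, through the telescoping identity
$$\Pi^K_{H,0}=\Pi^{K_*}_{H,0}+\sum_{t=0}^{H-1}\Pi^K_{H,t+1}B_t\,(K-K_*)\,\Pi^{K_*}_{t,0}. \tag{10}$$
The matrix $\Pi^K_{H,t+1}B_t$ has the law of $\Pi^K_{H-t,1}B_0$. By $q(K)\le q_0$, Lemma 2, and Markov's inequality, the bounds
$$\|\Pi^K_{H,t+1}B_t\|^2\le G\bar r^{\,H-t-1}\quad(t<H),\qquad\|\Pi^{K_*}_{t,0}\|^2\le n\Gamma\bar r^{\,t}/q_0\quad(t\le H)$$
all hold outside an event of probability at most $2Hq_0=\varepsilon/\lambda$. When they hold, (10) gives $\|\Pi^K_{H,0}\|^2\le C\bar r^{\,H}$, where
$$C=\frac{9n\Gamma R^2H^2G}{q_0\rho}=\frac{288\,nm^2R^4}{\varepsilon^2\rho}\,\lambda^2\Gamma^2H^4 .$$

Let $Z=\|\Pi^K_{H,0}\|^2/(C\bar r^{\,H})$. Then $\mathbb P\{Z>1\}\le\varepsilon/\lambda$. Also $\mathbb E\|\Pi^K_{H,0}\|^2\le n(2R^4)^H$, so $\mathbb EZ\le e^{\lambda H}$. The pointwise inequality
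$$\log Z\le\lambda H\,\mathbf 1\{Z>1\}+Ze^{-\lambda H}$$
gives $\mathbb E\log Z\le\varepsilon H+1$. Consequently,
$$\log\rho_{\rm as}(K)\le\log\bar r+\varepsilon+\frac{1+\log C}{H}.$$

Write $L=n^2\lambda$. Since $d,R\ge2$, we have
$$\frac{288e\,nm^2R^4}{\varepsilon^2\rho}\le e^{3\lambda},\qquad\lambda^2\le e^\lambda,\qquad H\le\frac{13L}{\varepsilon}\le e^{\lambda+L/2}.$$
Thus $1+\log C\le8\lambda+4L\le12L\le\varepsilon H$, and $\rho_{\rm as}(K)\le e^{6\varepsilon}\rho$.

The mean-square bound follows from Lemma 1. The sample count follows from $J=\tilde O(\kappa n^8d^4\varepsilon^{-2})$ and $n_eH=\tilde O(n^4\varepsilon^{-3})$. ∎

## Appendix B: The Proof of Theorem 2

Both lower bounds use two standard facts. First, if no gain succeeds on both of two systems, and a learner succeeds on each with probability at least $3/4$, then the laws of its two experiments are at TV distance at least $1/2$. Second, by step-by-step coupling, this distance is at most the expected sum of the TV distances between the one-step conditional laws, with the expectation taken under either system.

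*Step 1: the systems.* Use (5) with $k=\lfloor(n-1)/2\rfloor$. If $n$ is even, add a coordinate that is mapped to zero. Choose $\sigma\in(1,2)$ with $\sigma^2e^{-\beta}<\rho$, and choose $\alpha\in[0,1]$ with $\frac12\log(1-\alpha^2)=\beta_G-\beta$.

Let $p_i=\sigma\chi_i\xi_i$, where $\xi_i$ is standard normal and $\chi_i$ is independent and uniform on $\{\sqrt{1-\alpha},\sqrt{1+\alpha}\}$. Then
$$\mathbb Ep_i=0,\qquad\mathbb Ep_i^2=\sigma^2,\qquad\mathbb E\log p_i^2=\log\sigma^2-\beta<\log\rho .$$
For $\beta=\beta_G$ we have $\alpha=0$, and the noise is Gaussian. Take $\theta\in\{0,\Delta\}$ with $\Delta=2\sigma^{-k}$, and let $n$ be large enough that $\Delta\le1$.

Inspection of (5) gives $\mathbb E\|Mz\|^2\le5\|z\|^2$. Given the $\chi_i$, each $f^\top Mz$ is Gaussian with second moment $W=a_0+\sum_ia_i\chi_i^2$, for some constants $a_i\ge0$. Minkowski's inequality gives $\mathbb EW^2\le2(\mathbb EW)^2$, and concavity gives $\mathbb E\log W\ge\log\mathbb EW+\beta_G-\beta$. Together with Lemma 1, these bounds verify Assumption 1(ii) with $\kappa=6$ and Assumption 2.

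Under $u=\theta y_k$, the vector $(y_0,v_1,\dots,v_k)$ is autonomous, and its mean square is multiplied by $\rho$ at each step. Also $\mathbb Ey_i(t)^2=\sigma^{2i}\mathbb Ey_0(t-i)^2$ for $t\ge i$. This gain therefore has mean-square rate $\rho$, and Assumption 1(iii) holds.

*Step 2: no gain stabilizes both systems.* Let a gain have coefficient $K_y$ on $y_k$. Then $y_0(t+k+1)$ equals $(K_y-\theta)y_k(t+k)$ plus a remainder. The first term contains the centered factor $p_k(t+k-1)$, which is independent of both $y_{k-1}(t+k-1)$ and the remainder. The two terms are thus orthogonal, and
$$\mathbb Ey_0(t+k+1)^2\ge(K_y-\theta)^2\sigma^{2k}\,\mathbb Ey_0(t)^2 .$$
Mean-square stability requires $|K_y-\theta|<\sigma^{-k}$. This cannot hold for both $\theta=0$ and $\theta=\Delta$.

*Step 3: the systems are hard to distinguish.* Conjugate both systems by the same Haar-distributed orthogonal matrix $O$, independent of the learner's randomization. This preserves the assumptions and Step 2. We bound the TV distance between the joint laws of $O$ and the experiment, working in the coordinates of (5).

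Each nonzero entry of the list of initial states now has a uniform direction, so each of its ratios $y_i/v_i$, $1\le i\le k$, is standard Cauchy. Since $\mathbb E\log|p_i/\sqrt\rho|<0$, there is $s\in(0,1]$, independent of $n$, with $\mathbb E|p_i/\sqrt\rho|^s\le1$.

Number the transitions $1,\dots,N$ across all rollouts, and put $T=\Delta^{-1/4}\ge1$. Let $\mathcal G$ be the event that:

- every list entry satisfies $|y_i|\le T|v_i|$ for $1\le i\le k$;
- $|p_k(t-1)\,p_{k-1}(t-2)\cdots p_{k-j+1}(t-j)|\le T\rho^{j/2}$ for all $1\le j\le k$ and $j<t\le N$.

The Cauchy tail bound and Markov's inequality give $\mathbb P(\mathcal G^c)\le2NkT^{-s}$.

Trace both chains backward until they reach their common node $y_0=v_0$ or the start of the current rollout. On $\mathcal G$, this gives $|y_k|\le T^2|v_k|$ before every transition, whatever inputs and resets were used.

Now condition on $O$, the learner's randomization, and all multipliers $p_i(t)$. These variables determine $\mathcal G$, and their law does not depend on $\theta$. In each transition, the only remaining random coordinate is
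$$y_0^+\sim\mathcal N(u-\theta y_k,\ \rho v_k^2).$$
On $\mathcal G$, its two laws coincide if $v_k=0$. Otherwise their TV distance is at most $\Delta T^2/\sqrt\rho$. A successful learner must therefore satisfy
$$\frac12\le N\Big(2k\Delta^{s/4}+\sqrt{\Delta/\rho}\Big).$$
Since $\Delta=2\sigma^{-k}$ and $\sigma>1$, the theorem follows. ∎

## Appendix C: The Proof of Theorem 3

Use (6) with $k=n-2\ge4$ and $\theta\in[1,2]$. The noise is Gaussian, $\mathbb E\|Mz\|^2\le16\|z\|^2$, and the deadbeat gain has norm at most $8$.

*Step 1: a stabilizing gain determines $\theta$ accurately.* Fix a gain $K$. Start with $y_0=1$ and all other coordinates zero. Then
$$v(t)=\sum_{j=1}^tg_j\,y_0(t-j),$$
with deterministic coefficients $g_j$ that depend on $K$ but not on $\theta$. Also $y_k(t+k)=4^ky_0(t)$. The variables $y_0(t)$, $t\ge0$, are pairwise orthogonal. Hence
$$\mathbb Ey_0(t+k+1)^2\ge(g_k-4^k\theta)^2\,\mathbb Ey_0(t)^2 .$$
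If $\rho_{\rm as}(K)<1$, Lemma 1 gives $\rho_{\rm ms}(K)<2e^\gamma<4$. It follows that $|g_k-4^k\theta|<2^{k+1}$. With $\Delta=2^{2-k}\le1/4$, no gain almost surely stabilizes the systems with both parameters $\theta$ and $\theta+\Delta$.

*Step 2: open-loop data do not.* Draw $\theta$ uniformly from $[1,3/2]$, put $\omega=\sqrt\Delta\le1/2$, and condition on the design. Call a transition *informative* if its starting state satisfies $|v-\theta y_k|<\omega|y_k|$.

At any other transition, either the two conditional laws of $y_0^+$ coincide, or they are centered Gaussians whose standard deviations have a ratio $\varrho\in[1-\omega,1+\omega]$. Their relative entropy is $(\varrho^2-1)/2-\log\varrho\le3\omega^2/2$. By Pinsker's inequality, their TV distance is at most $\omega$.

It remains to bound the probability, under $\theta$, that the transition at time $t$ of a rollout is informative. The value $v(t)$ is fixed by the design.

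- If $t\le k$, then $y_k(t)$ is also fixed by the design. Averaging over $\theta$ gives probability at most $4\omega$.
- If $t>k$, then $y_k(t)=S\,\xi(t-k-1)$, where $\xi(t-k-1)$ is independent of $(S,\theta)$. Given $(S,\theta)$, the event confines $\log|\xi(t-k-1)|$ to an interval of length $\log\frac{\theta+\omega}{\theta-\omega}\le3\omega$. The density of $\log|\xi|$ is below one, so the probability is at most $3\omega$.

For some $\theta$, the two experiments are therefore at TV distance at most $5N\omega=20N2^{-n/2}$. This must be at least $1/2$, which proves the bound. The mean-square statement follows from $\rho_{\rm as}\le\rho_{\rm ms}$. ∎

## Appendix D: The Proof of Theorem 4

We use the following result of Oliveira [21]. Suppose that a random vector $X\in\mathbb R^n$ has finite fourth moments and satisfies $\mathbb E(f^\top X)^4\le\kappa[\mathbb E(f^\top X)^2]^2$ for all $f$. Take $N_0\ge C_0\kappa(n+\log(1/\delta'))/\varepsilon^2$ independent copies, where $C_0$ is an absolute constant. Then, with probability at least $1-\delta'$,
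$$\frac1{N_0}\sum_iX_iX_i^\top\succeq e^{-\varepsilon}\,\mathbb E\{XX^\top\}. \tag{11}$$

Let $G'=4Jm\Gamma R^2/\delta$. In this appendix, let $H$ be the least positive integer with
$$e^{\varepsilon H}\ge C':=9n\Gamma R^2H^2G'/\rho .$$
Choose $N_0$ as above for $\delta'=\delta/(4JH(n^2+m))$.

*The learner.* Keep the estimator and the trials of Algorithm 1, but replace the episodes by the following procedure. Level $0$ consists of the $m$ points $z=(0,e_j)$, where $e_j$ are the unit vectors of $\mathbb R^m$, each with weight one. At level $t=0,\dots,H-1$:

1. If $t\ge1$ and some point $z$ has $\phi(P,z)$ unresolved, make one transition from $z$, apply (3), and start the next trial.
2. Otherwise make $N_0$ transitions from each point. Let $X_{t+1}$ be the weighted sum of the resulting empirical second-moment matrices.
3. By Carathéodory's theorem for cones, write $X_{t+1}=\sum_i\alpha_ix_ix_i^\top$ with $\alpha_i\ge0$, using at most $n^2$ of the states just observed. Level $t+1$ consists of the points $(x_i,Kx_i)$ with weights $\alpha_i$.

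If all levels are completed, return $K$. Only the origin and visited states are used as starting states. There are at most $J(1+H(n^2+m)N_0)$ transitions, which is polynomial as claimed.

*Analysis.* In a trial that starts with (7) valid, (9) shows that $\bar r^{\,-t}\operatorname{tr}(PX_{t+1})$ is a nonnegative supermartingale, where we set it to zero once the trial is interrupted. Its initial mean is at most $m\Gamma R^2$. It therefore exceeds $G'$ with probability at most $\delta/(4J)$.

So, with probability at least $1-\delta$, the event of Lemma 3 occurs, none of these supermartingales exceeds $G'$, and (11) holds for every batch. On this event some trial completes all its levels. For that trial, induction with (11) gives
$$X_{t+1}\succeq e^{-\varepsilon(t+1)}\,\mathbb E\big\{\Pi^K_{t+1,1}B_0B_0^\top(\Pi^K_{t+1,1})^\top\big\},$$
where the expectation is over fresh noise with $K$ fixed. Since $P\succeq I$,
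$$\mathbb E\|\Pi^K_{t+1,1}B_0\|^2\le G'e^{\varepsilon H}\bar r^{\,t}\qquad(0\le t<H).$$

In each summand of (10), the factors $\Pi^K_{H,t+1}B_t$ and $\Pi^{K_*}_{t,0}$ are independent. Minkowski's inequality and Lemma 2 yield
$$\mathbb E\|\Pi^K_{H,0}\|^2\le C'e^{\varepsilon H}\bar r^{\,H}\le(e^{6\varepsilon}\rho)^H .$$
Hence $\rho_{\rm ms}(K)\le e^{6\varepsilon}\rho$. ∎
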